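# Exact Consensus Averaging in Finite Time on a Path with a Single Rhombus

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Replacing a central node of a path by a rhombus is known to make consensus averaging slightly faster under symmetric weights. On a path, symmetry is forced by the requirement that the average be computed. On a rhombus it is not. We ask how much one rhombus can achieve with constant real weights that may be negative and non-symmetric.**

**For a path with one rhombus of order at least two, we prove that a constant weight matrix can reach the exact average in finite time if and only if neither tail contains more than half of the $N$ nodes. In that case $N-1$ steps suffice. In particular, one extra node at the middle of an arbitrarily long path is enough. If a tail contains more than half of the nodes, the asymptotic convergence factor is at least $1/3-o(1)$. Finite-time convergence has a cost: for a rhombus of fixed order, it forces transients that are exponentially large in $N$.**

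## I. INTRODUCTION

In distributed consensus averaging, each node repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Xiao and Boyd [1] posed the problem of choosing constant weights that minimize the asymptotic convergence factor. For symmetric weights this is a semidefinite program. On a path with $N$ nodes its value is $\cos(\pi/N)$ [2, 3], so averaging takes on the order of $N^2$ steps. Jafarizadeh [4] studied symmetric weights on Chain of Rhombus (CR) networks and observed that a path can be made faster by replacing one node with several parallel nodes. For a path with seven nodes, doubling the middle node lowers the factor from $0.9010$ to $0.8857$.

Without symmetry the problem is non-convex, and it has been treated numerically [5]. A constant matrix reaches the exact average in finite time on de Bruijn graphs [6]. On general graphs, finite-time averaging has been obtained with time-varying weights [7, 8] or with memory at the nodes [9]. Asymmetric weights give a size-independent rate on lattices [10], but the limit is then a weighted average. Doubling every node of a path and using a non-reversible chain reduces the mixing time to order $N$ [11].

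We keep the memoryless iteration with constant weights and the exact average, and we insert only one rhombus. All edges outside the rhombus are bridges, so their weights must still be symmetric. For a rhombus of order two, dropping symmetry adds a single free parameter. We show that this parameter can bring the convergence factor down to zero, and we determine exactly which positions and orders of the rhombus allow this. We know of no earlier result on finite-time averaging by a constant matrix in networks with long pendant paths.

The construction applies the implicit function theorem at a limit of infinite gain. This general strategy comes from pole placement [12, 13] and is related to the nilpotent-Jacobian method [14]. The new ingredients are an explicit alternating sequence of weights for which the two tails cancel each other, and a second scale of weights that reaches the exact threshold.

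Section II collects notation and standard facts. Section III states the results, Section IV proves them, and Section V concludes. Appendix A contains the inductive computation of the tail weights.

## II. PRELIMINARIES

### *A. Distributed Consensus*

Consider the iteration $x(t+1)=Wx(t)$ on a connected graph with $N$ nodes, and let $\Pi=\mathbf 1\mathbf 1^T/N$. A real matrix $W$ is *admissible* if $W_{ij}=0$ for all distinct non-adjacent $i,j$ and

$$W\mathbf 1=\mathbf 1,\qquad \mathbf 1^TW=\mathbf 1^T. \tag{1}$$

Its *asymptotic convergence factor* $\rho(W)$ is the spectral radius of $W-\Pi$. For symmetric $W$ this is the *SLEM* of [4]. We have $W^t\to\Pi$ exactly when (1) holds and $\rho(W)<1$ [1].

The subspace $\mathbf 1^\perp$ is invariant under $W$ and has dimension $N-1$. Hence the following are equivalent: $\rho(W)=0$; $W^t=\Pi$ for some $t$; and $W^{N-1}=\Pi$.

If $\{i,j\}$ is a bridge, then $W_{ij}=W_{ji}$. This follows by subtracting the column sums from the row sums over one side of the bridge. If $\rho(W)<1$, this weight is nonzero, since otherwise $1$ would be a multiple eigenvalue.

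### *B. Tridiagonal Matrices*

We use three standard facts [15, 16].

1. A symmetric tridiagonal matrix with nonzero off-diagonal entries has simple eigenvalues, and its eigenvectors have nonzero first and last entries.
2. For the Laplacian of a path with positive weights, an eigenvector of the $i$-th smallest nonzero eigenvalue changes sign exactly $i$ times.
3. (Cauchy interlacing.) A principal submatrix of a symmetric matrix has at most as many eigenvalues outside a given interval as the whole matrix.

## III. MAIN RESULTS

### *A. Path with a Single Rhombus*

Let $p\ge q\ge1$ and $r\ge 1$. The network $R(p,q,r)$ consists of two disjoint paths $a_0,\dots,a_{p-1}$ and $b_0,\dots,b_{q-1}$, called *tails*, and $r$ *parallel nodes* $1,\dots,r$. Each parallel node is adjacent to $a=a_0$ and $b=b_0$. The number of nodes is $N=p+q+r$. For $r=1$ the network is a path. For odd $p$ and $q$ it is the CR network with orders $(1,\dots,1,r,1,\dots,1)$.

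*Theorem 1.* Let $r\ge2$. The network $R(p,q,r)$ has an admissible matrix with $W^{N-1}=\Pi$ if and only if

$$p-q\le r,\qquad\text{that is,}\qquad p\le N/2 .$$

No admissible matrix satisfies $W^t=\Pi$ with $t<2p-1$.

The time $N-1$ is therefore optimal when $p=N/2$, and within two steps of optimal when $r=2$.

*Corollary 1.* Suppose a network with at least three nodes has a Hamiltonian path. After a middle node of that path is duplicated, a constant admissible matrix reaches the exact average in finite time.

Indeed, the new network contains a spanning $R(p,q,2)$ with $p-q\le1$, and the other edges can be given weight zero.

### *B. Beyond the Threshold*

The optimal factor jumps away from zero as soon as the threshold is crossed.

*Theorem 2.* Let $W$ be admissible on $R(p,q,r)$.

(a) If $p>N/2$, then

$$\rho(W)\ge\frac1{1+2N^{2/(N-1)}}\qquad\text{and}\qquad \rho(W)\ge1-\frac3{s^2+2},\quad s=\Big\lfloor\frac{p-1}{2(N-p+1)}\Big\rfloor .$$

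(b) If $W$ is symmetric, then for all $p,q,r$ the second bound holds with $s=\lfloor (p-1)/4\rfloor$.

The first bound is at least $1/7$ and tends to $1/3$. Part (b) shows that symmetric weights leave a gap of $O(1/p^2)$, whatever the order of the rhombus. Table 1 compares the two settings.

| CR orders | $(p,q,r)$ | *SLEM* reported in [4] | Best factor over all admissible $W$ |
|---|---|---|---|
| $(1,1,1)$ | $(3,3,1)$ | 0.9010 | 0.9010 |
| $(1,2,1)$ | $(3,3,2)$ | 0.8857 | 0 |
| $(1,1,2)$ | $(5,1,2)$ | 0.9091 | at least 0.21 |
| $(1,2,1,1)$ | $(5,3,2)$ | 0.9353 | 0 |
| $(2,1,1,1)$ | $(7,1,2)$ | 0.9460 | at least 0.23 |

Table 1. Convergence factors with and without symmetry.

### *C. Size of the Transient*

*Theorem 3.* If $W$ is admissible on $R(p,q,r)$ and $\rho(W)=0$, then

$$\max_{t\ge0}\|W^t\|_2\ \ge\ \frac1{2N}\exp\Big(\frac{p^3}{20000\,N^2}\Big).$$

Since $p\ge(N-r)/2$, this bound is exponential in $N$ for fixed $r$.

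## IV. PROOFS OF MAIN RESULTS

Subsections A–D construct the matrix of Theorem 1. Subsections E and F prove the lower bounds.

### *A. Reduction to a Polynomial Identity*

Let $S$ be a symmetric Laplacian of $R(p,q,r)$ with real edge weights. The edges $a_{i-1}a_i$ and $b_{i-1}b_i$ have nonzero weights $w_i$ and $w_i'$. Parallel node $l$ is joined to $a$ and $b$ with weights $\alpha_l$ and $\beta_l$, which we parametrize by

$$\alpha_l+\beta_l=\mu_l,\qquad \alpha_l-\tau\beta_l=1-c_l,\qquad c_1=c_2=0 . \tag{2}$$

We assume $\tau\ne-1$, $\mu_1\ne\mu_2$, and $\mu_l\ne0$ for $l\ge3$. For real $g$ and $\eta\neq 0$, put

$$L=S+g\,(e_a-e_b)(e_1-e_2)^T,\qquad W=I-\eta L .$$

The matrix $W$ is admissible.

On the first tail, define polynomials in $\lambda$ by

$$u_{p-1}=U_{p-1}=1,\qquad u_{i-1}=u_i-\frac{\lambda}{w_i}U_i,\qquad U_{i-1}=U_i+u_{i-1}. \tag{3}$$

Thus $U_i=\sum_{h\ge i}u_h$, and $(u_i)$ satisfies the rows $a_1,\dots,a_{p-1}$ of $(S-\lambda)u=0$. Let $J$ be the principal submatrix of $S$ on these nodes. Then $\det J=\prod w_i$ and $u_0=\det(J-\lambda)/\det J$. Define $u_i',U_i',J'$ in the same way on the second tail, and let

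$$F(\lambda)=\Big[(1-\lambda)U_0u_0'+(1+\tau\lambda)u_0U_0'+u_0u_0'\Big(r+\sum_{l\ge3}\frac{c_l\lambda}{\mu_l-\lambda}\Big)\Big]\prod_{l\ge3}\Big(1-\frac\lambda{\mu_l}\Big). \tag{4}$$

This is a polynomial of degree at most $N-3$ with $F(0)=N$.

*Lemma 1.* We have $\det(L-\lambda)=\det(S-\lambda)+\kappa g\lambda F(\lambda)$, where $\kappa\ne0$ is independent of $g$ and $\lambda$.

*Proof.* For generic $\lambda$, define a vector $x$ by

$$x_{a_i}=(1-\lambda)\frac{u_i}{u_0},\qquad x_{b_i}=(1+\tau\lambda)\frac{u_i'}{u_0'},\qquad x_l=1+\frac{c_l\lambda}{\mu_l-\lambda}.$$

By (2) and (3), $(S-\lambda)x$ vanishes outside $\{a,b\}$. Also $x_1=x_2=1$.

Add all other rows of $L-\lambda$ to row $b$. That row becomes $-\lambda\mathbf 1^T$, and $g$ remains only in row $a$. So the determinant is affine in $g$, and the coefficient of $g$ is obtained by replacing row $a$ with $(e_1-e_2)^T$.

The resulting matrix maps $x$ to $-\lambda(\mathbf 1^Tx)e_b$. Since $x_1=1$, we may replace column $1$ by this vector. Expand along column $1$ and then along row $a$. The remaining matrix is block triangular, and the coefficient of $g$ equals

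$$\pm\lambda\,(\mathbf 1^Tx)\,(\alpha_1\beta_2-\alpha_2\beta_1)\det(J-\lambda)\det(J'-\lambda)\prod_{l\ge3}(\mu_l-\lambda).$$

By (2), $\alpha_1\beta_2-\alpha_2\beta_1=(\mu_2-\mu_1)/(1+\tau)\ne0$. Comparison with (4) proves the lemma. ∎

We want $\det(\eta L-y)=-y(1-y)^{N-1}$. Define the polynomial

$$G(y)=(1-y)^{N-1}+\det(\eta S-y)/y .$$

By Lemma 1, a suitable $g$ exists provided that

$$G(0)\ne0\qquad\text{and}\qquad E(\lambda):=F(\lambda)-N\,\frac{G(\eta\lambda)}{G(0)}\equiv0 . \tag{5}$$

We will impose $\operatorname{tr}(\eta S)=N-1$. Then the two leading terms in $G$ cancel, and $\deg E\le N-3$.

### *B. The Inner Weights*

Assume $r\ge 2$ and $p-q\le r$, and put

$$n=q-1,\qquad d=p-q,\qquad j=\max(d-1,0),\qquad k=r-2 .$$

Call the last $d$ nodes $a_{n+1},\dots,a_{n+d}$ of the longer tail the *cluster*. It contains $j$ edges. Call the other tail edges *inner*. Their number is $m=2n$ if $d=0$ and $m=2n+1$ if $d\ge1$. Note that $m+j+k=N-4$ and $j\le k+1$.

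Let $\theta\in\mathbf R^{m+1}$ consist of $\tau$ and the inner weights. We scale the other parameters as

$$w_{n+1+i}=\frac{\omega_i}\eta\quad(1\le i\le j),\qquad \mu_l=\frac{y_l}\eta,\quad c_l=\eta^m\gamma_l\quad(3\le l\le r). \tag{6}$$

Then $F$ is a polynomial in $\eta$, and at $\eta=0$ it becomes

$$F_0(\lambda;\theta)=(1-\lambda)U_0u_0'+(1+\tau\lambda)u_0U_0'+r\,u_0u_0' .$$

If $d\ge1$, recursion (3) now starts from $u_{n+1}=1$ and $U_{n+1}=d$. We have $\deg F_0\le m+1$ and $F_0(0)=N$.

*Lemma 2.* Let $\theta^*$ be given by $\tau=1$ and

$$w_i=-w_i'=(-1)^i\Big(i+\frac r2\Big)\quad(1\le i\le n),\qquad w_{n+1}=(-1)^{n+1}(N-d)\quad\text{if }d\ge1 .$$

Then $F_0(\lambda;\theta^*)\equiv N$. The Jacobian of the coefficients of $\lambda,\dots,\lambda^{m+1}$ in $F_0$ with respect to $\theta$ is nonsingular at $\theta^*$.

The proof is in Appendix A.

### *C. The Cluster and the Remaining Parallel Nodes*

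Let $C$ be the Laplacian of the cluster with weights $\omega_i>0$, and let $z_1<\dots<z_j$ be its nonzero eigenvalues. Let $v_i$ be the first entry of the eigenvector for $z_i$ whose last entry is $1$. Its sign is $(-1)^i$. By (6), $u_{n+1}$ is a polynomial in $y=\eta\lambda$, and $v_i$ is its value at $z_i$. Put

$$D(y)=\prod_{l=3}^r\Big(1-\frac y{y_l}\Big),\qquad B_i=\frac{N(1-z_i)^{N-1}}{(N-d)\,v_i}.$$

*Lemma 3.* There are $\omega_i>0$ and distinct nonzero real numbers $y_l$, all different from the $z_i$, such that

$$D(z_i)-B_i=0\qquad(1\le i\le j). \tag{7}$$

At this solution, (7) has a nonsingular Jacobian with respect to a vector $\xi$ of $j$ parameters. These parameters are some of the $y_l$ and possibly a common scale factor of the $\omega_i$.

*Proof.* *Case $j\le k$.* Take the $\omega_i$ so small that all $z_i<1$, and fix $k-j$ distinct roots $y_l>1$. The remaining factor $D_1$ of $D$ has degree at most $j$ and is determined by $D_1(0)=1$ and (7). Its sign at $z_i$ is $(-1)^i$. It therefore has one root in each of the intervals $(0,z_1),\dots,(z_{j-1},z_j)$.

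Let $\xi$ consist of these roots. A first-order variation of $D_1$ that vanishes at $0,z_1,\dots,z_j$ is zero, and then the simple roots do not move. So the Jacobian is nonsingular.

*Case $j=k+1$.* Here $d=r$ and $N=2q+2r$ is even. Let $\ell_i=\prod_{h\ne i}(1-z_i/z_h)^{-1}$, which has sign $(-1)^{i-1}$. Lagrange interpolation gives $f(0)=\sum_i\ell_if(z_i)$ whenever $\deg f\le k$. We first arrange that

$$\Sigma:=\sum_i\ell_iB_i=\frac N{N-d}\sum_i\Big|\frac{\ell_i}{v_i}\Big|(z_i-1)^{N-1}$$

equals $1$. Fix $\omega_2,\dots,\omega_j<1/4$ and vary $\omega_1$. For $\omega_1<1/4$ all $z_i$ are below $1$, so $\Sigma<0$. Changing $\omega_1$ is a rank-one perturbation, so $z_i<1$ for $i<j$ whatever the value of $\omega_1$.

As polynomials in $y$, $u_{n+2}$ and $U_{n+2}$ have degree $j-1$ and do not depend on $\omega_1$. They have no common root, because each step of (3) is invertible. The $z_i$ are the roots of $U_{n+1}=u_{n+2}+(1-y/\omega_1)U_{n+2}$, and $v_i=-U_{n+2}(z_i)$.

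Let $\omega_1\to\infty$. Then $z_1,\dots,z_{j-1}$ tend to the roots of $u_{n+2}+U_{n+2}$. These roots are positive and simple, being the nonzero eigenvalues of the cluster with its first two nodes merged into one node of mass two. The polynomial $U_{n+2}$ does not vanish at them, so the terms of $\Sigma$ with $i<j$ stay bounded. Meanwhile $z_j\to\infty$, and $|\ell_j/v_j|\ge c\,z_j^{-2(j-1)}$ for some $c>0$. Since $N-1>2(j-1)$, we get $\Sigma\to+\infty$. Hence $\Sigma=1$ for some $\omega_1$, and there $z_j>1$.

Let $D$ be the polynomial of degree at most $k$ that satisfies (7). Then $D(0)=\Sigma=1$, and $D(z_i)$ has sign $(-1)^i$ for $i\le k$. So $D$ has one root in each of $(0,z_1),\dots,(z_{k-1},z_k)$.

Let $\xi$ consist of these $k$ roots and a common scale factor of the $\omega_i$. Scaling multiplies all $z_i$ by the same factor and leaves $\ell_i$ and $v_i$ unchanged. The combination of the left sides of (7) with coefficients $\ell_i$ is $1-\Sigma$. It does not depend on the roots, and its derivative in the scale is negative because $N$ is even. The first $k$ equations have a nonsingular Jacobian in the roots, as in the first case. So the full Jacobian is nonsingular. ∎

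### *D. Completion of the Construction*

Put $\mu_2=\varepsilon/\eta$, and determine $\mu_1$ from $\operatorname{tr}(\eta S)=N-1$. By (2) and (6), $\eta S$ and $G$ are smooth in $(\theta,\xi,\gamma,\eta)$, including at $\eta=0$. At $\eta=0$ they do not depend on $\gamma$.

Take as base point $\eta=0$, $\theta=\theta^*$ and the solution of Lemma 3. If $\varepsilon=0$, parallel node $2$ is isolated in $\eta S$ at this point, so $G(0)=1$. We can therefore fix a small $\varepsilon$ such that $G(0)\ne0$ and $\eta\mu_1\ne\eta\mu_2$ at the base point.

At $\eta=0$, the matrix $\eta J$ is the direct sum of a zero matrix and $C$. Each $z_i$ thus continues smoothly to a simple eigenvalue $z_i(\eta)$ of $\eta J$. We impose three groups of equations:

- (A) the coefficients of $\lambda,\dots,\lambda^{m+1}$ in $E$ vanish;
- (B) $E(z_i(\eta)/\eta)=0$ for $1\le i\le j$;
- (C) $E(y_l/\eta)=0$ for $3\le l\le r$.

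We check that each group extends smoothly to $\eta=0$.

*Group (A).* Smoothness is clear. At $\eta=0$ these equations say $F_0(\lambda;\theta)\equiv N$.

*Group (B).* Let $z=z_i(\eta)$ and $\lambda=z/\eta$, so that $u_0=0$. Then $U_0=w_1u_1/\lambda$. Solving the tridiagonal equations forward gives

$$u_{n+1}=u_1\,\frac{\det(J_n-\lambda)}{w_2\cdots w_{n+1}},$$

where $J_n$ is the leading $n\times n$ block of $J$. Substitution in (4) yields

$$F(z/\eta)=\frac{\eta-z}{z}\cdot\frac{\det(\eta J'-z)}{\det(\eta J_n-z)}\cdot\frac{w_1\cdots w_{n+1}}{w_1'\cdots w_n'}\cdot u_{n+1}\,D(z).$$

The right side is smooth at $\eta=0$ and does not involve $\gamma$. For $\eta=0$ and $\theta=\theta^*$ it equals $(N-d)v_iD(z_i)$. At $\eta=0$ the cluster is disconnected from the rest in $\eta S$, so $G(0)=1$ and $G(z_i)=(1-z_i)^{N-1}$. Thus (B) reduces to (7), up to the nonzero factors $(N-d)v_i$.

*Group (C).* By (4),

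$$F(y_l/\eta)=\gamma_l\cdot\eta^m\,(u_0u_0')(y_l/\eta)\prod_{h\ge3,\ h\ne l}\Big(1-\frac{y_l}{y_h}\Big).$$

The factor $\eta^m(u_0u_0')(y_l/\eta)$ equals $\det(\eta J-y_l)\det(\eta J'-y_l)$ divided by the product of the inner weights and the $\omega_i$. It is smooth. It is nonzero at the base point, because $y_l\notin\{0,z_1,\dots,z_j\}$. So at $\eta=0$ the $l$-th equation is affine in $\gamma_l$ with nonzero slope, and it involves no other $\gamma_h$. This determines the base value of $\gamma$.

At $\eta=0$, the Jacobian of (A), (B), (C) with respect to $(\theta,\xi,\gamma)$ is block triangular. Its diagonal blocks are nonsingular by Lemmas 2 and 3 and the preceding paragraph. The implicit function theorem gives a real solution for all small $\eta\ne0$, and the assumptions of Lemma 1 hold there.

For this solution, $E$ vanishes to order at least $m+2$ at $0$ and has $j+k$ further distinct zeros. Since $\deg E\le N-3=m+j+k+1$, we obtain (5). Hence $W^{N-1}=\Pi$, which proves the existence part of Theorem 1.

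### *E. Lower Bounds*

Let $W$ be any admissible matrix. Let $T$ be the symmetric tridiagonal $p\times p$ matrix that has the same off-diagonal entries as $W$ on the first tail and has unit row sums. Let $e$ be the unit vector at the free end $a_{p-1}$. For $t\le p-1$ we have $W^te=(W^T)^te=T^te$, where vectors on the tail are padded with zeros. Therefore

$$e^Tf(W)e=e^Tf(T)e\qquad\text{whenever }\deg f\le2p-2. \tag{8}$$

*End of the proof of Theorem 1.* The $p$ entries of $T^{p-1}e$ sum to $1$, so

$$e^TW^{2p-2}e=\|T^{p-1}e\|^2\ge1/p>1/N .$$

Thus $W^{2p-2}\ne\Pi$, and $W^t=\Pi$ requires $t\ge2p-1$. Taking $t=N-1$ gives $p\le N/2$. ∎

*Proof of Theorem 2.* We may assume $\rho=\rho(W)<1$. Then $T$ has simple eigenvalues $\zeta_1=1,\zeta_2,\dots,\zeta_p$. For $\deg f\le 2p-2$, (8) gives

$$e^Tf(W)e-\frac{f(1)}N=\sum_i\nu_if(\zeta_i),\qquad \nu_i>0,\quad\sum_i\nu_i<1,\quad \nu_1=\frac1p-\frac1N\ge\frac1{N^2}.$$

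Let $\chi(z)=\det(z-W)/(z-1)$. Its roots lie in $|z|\le\rho$. If $\chi$ divides $f$, then $f(W)=f(1)\Pi$, and hence

$$\sum_i\nu_if(\zeta_i)=0 . \tag{9}$$

Suppose $p>N/2$, and take $f=z^{2p-1-N}\chi$. This polynomial is monic of even degree, so it is positive on the real line outside $[-\rho,\rho]$. Also $f(1)\ge(1-\rho)^{N-1}$, and $|f|\le(2\rho)^{N-1}$ on $[-\rho,\rho]$. Now (9) gives $(1-\rho)^{N-1}\le N^2(2\rho)^{N-1}$, which is the first bound.

For the second bound we use the classical argument that locates the zeros of quasi-orthogonal polynomials. Suppose at most $2p-1-N$ of the $\zeta_i$ lie in $[-\rho,\rho]$. Multiply $\chi$ by $z-\zeta_i$ for each of them, and by $z$ if necessary to make the degree even. The product has degree at most $2p-2$. It vanishes at these $\zeta_i$ and is positive at the others, including $\zeta_1$. This contradicts (9). So $T$ has at most $N-p$ eigenvalues outside $[-\rho,\rho]$.

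The bound is trivial for $s=0$. Otherwise choose $N-p+1$ edge-disjoint subpaths of the tail, each with $2s$ edges. Their interior nodes define a block diagonal principal submatrix of $T$. By interlacing, one block has norm at most $\rho$. On the corresponding subpath take

$$y=(0,1,\dots,s,\dots,1,0),\qquad y'=(0,1,0,1,\dots,1,0),$$

both extended by zero. They have the same squared difference across every edge, so

$$(1-\rho)\|y\|^2\le y^T(I-T)y=y'^T(I-T)y'\le(1+\rho)\|y'\|^2 .$$

With $\|y\|^2=s(2s^2+1)/3$ and $\|y'\|^2=s$, this gives $\rho\ge1-3/(s^2+2)$.

For (b), a symmetric $W$ has only one eigenvalue outside $[-\rho,\rho]$. The same argument applies with two subpaths, using interlacing in $W$. ∎

### *F. Proof of Theorem 3*

Let $\Gamma=\max_t\|W^t\|_2\ge1$. The case $p=1$ is trivial, so assume $p\ge2$. Number the first tail from its free end. Put $h=\lfloor p/2\rfloor$ and $\delta=(p/(78N))^2$, and let $A$ be the leading $h\times h$ block of $T$.

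For a unit vector $x$ supported on the first $h$ nodes, $W^{p-h}x=T^{p-h}x$. Since $T$ is symmetric, $\|Tx\|^{p-h}\le\|T^{p-h}x\|\le\Gamma$. Hence $\|Tx\|\le\Gamma^{2/p}$. If $\Gamma^{2/p}>1+\delta$, then $\ln\Gamma\ge p\delta/3\ge p^3/(20000N^2)$, and we are done.

Otherwise $\|A\|\le1+\delta$, and the first $h$ edge weights are at most $2$. Thus $-\delta I\preceq I-A\preceq2L_0$, where $L_0$ is the corresponding block of the Laplacian with unit weights. The $i$-th smallest eigenvalue of $L_0$ is

$$4\sin^2\frac{(2i-1)\pi}{4h+2}\le\Big(\frac{2\pi i}p\Big)^2 .$$

So $A$ has at least $p\sqrt\delta/9-1$ eigenvalues in $[1-\delta,1+\delta]$, and they are distinct.

The vector function

$$X(z)=(z-1)(z-W)^{-1}e_b=\frac{\mathbf 1}N+(z-1)\sum_{t=0}^{N-2}z^{-t-1}W^t(I-\Pi)e_b$$

is holomorphic for $z\ne0$. The first $h$ rows of $(z-W)X=(z-1)e_b$ read

$$(z-A)(X_1,\dots,X_h)^T=W_{h,h+1}X_{h+1}\,(0,\dots,0,1)^T .$$

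Pairing with the eigenvectors of $A$ shows that $X_{h+1}$ vanishes at every nonzero eigenvalue of $A$.

We have $X_{h+1}(1)=1/N$. On the circle $|z-1|=2\delta$, summing the geometric series gives $|X_{h+1}|\le\Gamma(1-2\delta)^{-N}\le\Gamma e^{3\delta N}$. Jensen's formula now yields

$$\Big(\frac{p\sqrt\delta}9-1\Big)\ln2\le\ln(N\Gamma)+3\delta N .$$

Therefore

$$\ln(2N\Gamma)\ge\frac{p\sqrt\delta}{13}-3\delta N=\frac{p^2}{2028N}\ge\frac{p^3}{20000N^2}.\qquad ∎$$

## V. CONCLUSION

With symmetric weights, a rhombus leaves the gap of a long path at $O(1/p^2)$. With arbitrary real weights, one rhombus of order at least two gives exact averaging in $N-1$ steps, precisely when neither tail holds more than half of the nodes. Beyond that threshold the convergence factor stays bounded away from zero.

The weights come from the implicit function theorem and are not given in closed form. By Theorem 3, no choice of finite-time weights avoids exponentially large transients when the rhombus has fixed order. Two questions remain open: the exact optimal factor when $p>N/2$, and the finite-time criterion for CR networks with several rhombi separated by long paths.

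## APPENDIX A

(Proof of Lemma 2)

*The value at $\theta^*$.* Let $\epsilon_i=(-1)^i$ and

$$H_i=(1-\epsilon_i\lambda)U_iu_i'+(1+\epsilon_i\lambda)u_iU_i'+(2i+r)u_iu_i' ,$$

so that $H_0=F_0$. Let $1\le i\le n$. Using $U_{i-1}=U_i+u_{i-1}$ and its primed version, we get

$$H_{i-1}=(1+\epsilon_i\lambda)U_iu_{i-1}'+(1-\epsilon_i\lambda)u_{i-1}U_i'+(2i+r)u_{i-1}u_{i-1}' .$$

Substitute $u_{i-1}=u_i-\lambda U_i/w_i$, $u_{i-1}'=u_i'+\lambda U_i'/w_i$ and $2i+r=2\epsilon_iw_i$. The terms in $U_iU_i'$ cancel, and what remains is $H_i$. Hence $F_0=H_n$.

We have $u_n'=U_n'=1$. If $d=0$, then also $u_n=U_n=1$, and $H_n=2n+2+r=N$. If $d\ge1$, then $u_n=1+\epsilon_n\lambda d/(N-d)$ and $U_n=u_n+d$, so

$$H_n=(1-\epsilon_n\lambda)d+(N-d)u_n=N .$$

*The Jacobian.* Let a dot denote a first-order variation at $\theta^*$, and suppose $\dot F_0=0$. The Jacobian is square, so it suffices to show $\dot\theta=0$. Put

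$$\Phi=\frac{F_0}{u_0u_0'}=(1-\lambda)\frac{U_0}{u_0}+(1+\tau\lambda)\frac{U_0'}{u_0'}+r .$$

Since $F_0=N$ and $\deg(u_0u_0')=m$, we have $\dot\Phi=O(\lambda^{-m})$ as $\lambda\to\infty$.

Write $U_0/u_0=1-\sum_{i\ge1}\sigma_i\lambda^{-i}$, define $\sigma_i'$ likewise, and put $\sigma_0=\sigma_0'=-1$. The coefficient of $\lambda$ in $\Phi$ is $\tau-1$, so $\dot\tau=0$. The next $m$ coefficients give

$$\dot\sigma_{i+1}-\dot\sigma_{i+1}'-\dot\sigma_i-\dot\sigma_i'=0\qquad(0\le i<m). \tag{10}$$

By (3), $U_0/u_0=1+w_1(u_1/u_0-1)/\lambda$, so $\sigma_1=w_1$. For $n\ge 1$, the tridiagonal equations at $a_1,\dots,a_n$ give

$$u_1/u_0=w_1\big((J_n-\lambda)^{-1}\big)_{11}+O(\lambda^{-2n-1}).$$

Consequently $\sigma_i=w_1^2\,(J_n^{\,i-2})_{11}$ for $2\le i\le2n+1$.

Expand this entry as a sum over closed walks from $a_1$. The weight $w_h$ does not occur in $\sigma_i$ for $i\le2h-2$. For $h\ge2$, it enters $\sigma_{2h-1}$ only through the walk to $a_{h-1}$ with one loop there. It enters $\sigma_{2h}$ through the walk to $a_h$ and through the walks to $a_{h-1}$ with two loops. With $P_h=(w_1\cdots w_{h-1})^2$, this gives

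$$\frac{\partial\sigma_{2h-1}}{\partial w_h}=P_h,\qquad \frac{\partial\sigma_{2h}}{\partial w_h}=2P_hs_h,\qquad s_h=w_1+2(w_2+\dots+w_h),$$

for $1\le h\le n$. If $d\ge1$, the first formula also holds for $h=n+1$. At $\theta^*$ and for $h\le n$, we have $P_h'=P_h$, $s_h'=-s_h$, and

$$2s_h-1=(-1)^h(2h+1+r)\ne0 .$$

We now use induction on $h\le n$. Suppose $\dot w_i=\dot w_i'=0$ for all $i<h$. Equations (10) with $i=2h-2$ and $i=2h-1$ become

$$P_h(\dot w_h-\dot w_h')=0,\qquad P_h(2s_h-1)(\dot w_h+\dot w_h')=0 .$$

So $\dot w_h=\dot w_h'=0$. Finally, if $d\ge1$, equation (10) with $i=2n$ gives $P_{n+1}\dot w_{n+1}=0$. Thus $\dot\theta=0$. ∎
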